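# Tight Bounds on the Leakage of Differentially Private Mechanisms with Entangled Records

Claude

*Autonomous unpublished manuscript*

**Abstract**—Barthe and Köpf bounded the min-entropy leakage of every $\epsilon$-differentially private mechanism in terms of $\epsilon$ and the size of the database. For $n$ classical records with $q$ values each, Alvim et al. found the optimal bound, $n\log_2\frac{qe^\epsilon}{e^\epsilon+q-1}$.

We prove the same optimal bound for all $\epsilon$-differentially private quantum channels on $n$ records of dimension $q$. The records may be arbitrarily entangled with one another, and privacy is needed only against unitary changes of one record. An adversary who also holds a $K$-dimensional quantum system gains at most $\log_2K$ further bits. If privacy is required in the presence of such systems, the optimal bound for unrestricted $K$ is obtained by replacing $q$ with $q^2$.

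Approximate privacy behaves very differently. For fixed $\epsilon>0$ and $1\le\ell=\ln\frac{e^\epsilon-1}{\delta}\le n^{O(1)}$, the largest leakage of an $(\epsilon,\delta)$-differentially private quantum channel is $n\log_2q-\log_2\ell+O(1)$. This is close to the leakage of releasing the database itself, even at values of $\delta$ for which classical mechanisms exceed the pure bound by at most one bit.

## I. Introduction

A confidentiality guarantee is only as general as the model of data in which it is proved. Two quantitative guarantees are in wide use. Differential privacy limits the influence of any one record on the output of a mechanism. Min-entropy leakage [17] measures how much the output raises the probability of guessing a secret that may be spread over the whole database.

For classical data, the first guarantee implies a bound on the second. Barthe and Köpf [4] proved this by covering the input domain with Hamming spheres. Alvim et al. [2] showed that the optimal bound for $n$ records with $q$ values is $n\beta_q$, where

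$$\beta_v=\log_2\frac{v\,e^\epsilon}{e^\epsilon+v-1}.$$

Since this value is attained, it cannot be lowered. One can, however, ask for it to hold for a larger class of mechanisms.

Differential privacy has also been defined for quantum data [1], [12], [18]. Here a secret can be stored in the entanglement between records, and a mechanism can process all records jointly. The classical proofs count the databases at each Hamming distance from a given one, and they do not carry over with the same constant. A quantum record has $q^2-1$ independent errors instead of $q-1$, so counting errors gives only $n\beta_{q^2}$. The question is whether entanglement can exploit this gap.

In this paper, we show that it cannot. Every $\epsilon$-differentially private quantum channel leaks at most $n\beta_q$ bits to an adversary who observes its output (Theorem 3). The optimal classical theorem is the special case of channels that first measure every record in the standard basis. Technically, we split off one record at a time, in a basis that depends on the branch of the induction and makes all $q$ branches equally likely. Each record then costs only $q-1$ applications of the privacy condition. The result does not follow by applying the classical bound to unentangled inputs: a mechanism that is private on all unentangled states of $n$ qubits can leak $n-O(\log n)$ bits for fixed $\epsilon$ (Theorem 5).

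We then allow the database to be entangled with a system held by the adversary. A system of dimension $K$ adds at most $\log_2K$ bits to the bound. For mechanisms that remain private in the presence of such systems, the optimal bound for unrestricted $K$ is $n\beta_{q^2}$ (Theorem 6).

Finally, we consider $(\epsilon,\delta)$-differential privacy, where the agreement between classical and quantum mechanisms breaks down. For fixed $\epsilon$ and $1\le\ell=\ln\frac{e^\epsilon-1}{\delta}\le n^{O(1)}$, we determine the largest leakage to within an additive constant. It is $n\log_2q-\log_2\ell+O(1)$ (Theorem 7 and Corollary 1).

For example, take $n=1000$, $q=2$ and $\epsilon=0.1$. With $\delta=0$, no classical or quantum mechanism leaks more than $70.4$ bits. With $\delta=(e^\epsilon-1)2^{-1000}$, classical mechanisms leak at most $71.4$ bits, whereas a quantum measurement can leak more than $985$.

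In summary, we (i) extend the optimal leakage bound without loss to entangled records, (ii) give the optimal bound under entanglement-assisted privacy, and (iii) show that even an exponentially small $\delta$ removes almost all of the protection.

Sections II and III give the background and the model. Section IV proves the main theorem. Section V treats side information, and Section VI treats approximate privacy. Section VII discusses related work, and Section VIII concludes.

## II. Preliminaries

Throughout, $\epsilon>0$, $q\ge2$ and $D=q^n$. All alphabets and dimensions are finite, and $z_+=\max\{z,0\}$.

### A. Classical Mechanisms

A classical channel $P(y|x)$ with inputs in $\{0,\dots,q-1\}^n$ is *$(\epsilon,\delta)$-differentially private* if $P(S|x)\le e^\epsilon P(S|x')+\delta$ for all sets $S$ of outputs and all $x,x'$ that differ in one position. We omit $\delta$ when it is zero. The maximal leakage of $P$ is

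$$ML(P)=\log_2\sum_y\max_xP(y|x).$$

For $q=2$ and $\delta=0$, Theorem 4 of [4] gives $ML(P)\le\epsilon d\log_2e+\log_2m$ whenever $m$ Hamming spheres of radius $d$ cover $\{0,1\}^n$. The optimal form of this result is the following.

**Theorem 1** (Alvim et al. [2]). *Every $\epsilon$-differentially private classical channel satisfies $ML(P)\le n\beta_q$, and this bound is attained.*

Equality holds for *randomized response*. This mechanism treats the records independently. It reports the true value with probability $1/\kappa$ and each other value with probability $e^{-\epsilon}/\kappa$, where

$$\kappa=1+(q-1)e^{-\epsilon},\qquad\text{so that}\qquad 2^{\beta_q}=q/\kappa .$$

### B. Quantum States and Channels

A *state* is a positive semidefinite operator of trace one. We write $E\le F$ if $F-E$ is positive semidefinite, and $\|E\|$ for the operator norm. A *measurement* is a family of operators $M_y\ge0$ that sum to $I$. A *channel* $\mathcal N$ is a completely positive trace-preserving map, and $\mathcal N^*$ is its adjoint. We identify a measurement with the channel $\rho\mapsto\sum_y\operatorname{Tr}(M_y\rho)|y\rangle\langle y|$.

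A database is a state on $A=(\mathbb C^q)^{\otimes n}$. The tensor factors are the *records*, and $\operatorname{Tr}_i$ is the partial trace over record $i$.

The $q^2$ *Weyl operators* on one record are the products of a power of the cyclic shift and a power of the diagonal matrix of $q$-th roots of unity. When they act on record $i$ of any larger system, they satisfy

$$\sum_WW\rho W^\dagger=q\,I_i\otimes\operatorname{Tr}_i\rho. \tag{1}$$

Their $D^2$ tensor products are the Weyl operators on $A$. The *weight* $|W|$ is the number of factors other than $I$. Applying these operators to one half of a maximally entangled state on $A\otimes\mathbb C^D$ gives $D^2$ orthonormal vectors, each with marginal $I/D$ on the other half. This encoding is known as *dense coding* [5].

In Section VI we use the following result, which is obtained by iterating Theorem 3 of [13].

**Theorem 2** (King [13]). *Let $\mathcal D_p(\rho)=(1-p)\rho+p\operatorname{Tr}(\rho)I/q$, where $0\le p\le1$. For every state $\rho$ on $A$ and every $\alpha\ge1$,*

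$$\operatorname{Tr}\big[\mathcal D_p^{\otimes n}(\rho)^\alpha\big]\le\Big((1-p+p/q)^\alpha+(q-1)(p/q)^\alpha\Big)^n .$$

## III. Leakage and Differential Privacy for Quantum Databases

In this section, we define both guarantees for quantum channels and check that they extend the classical ones.

### A. Privacy

Following [8], two states are *neighbors* if $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\rho'$ for some record $i$.

**Definition 1.** *A channel $\mathcal N$ on $A$ is $(\epsilon,\delta)$-differentially private if*

$$\operatorname{Tr}[M\mathcal N(\rho)]\le e^\epsilon\operatorname{Tr}[M\mathcal N(\rho')]+\delta$$

*for all $0\le M\le I$ and all neighbors $\rho,\rho'$. It is weakly $(\epsilon,\delta)$-differentially private if this holds whenever $\rho'=U\rho U^\dagger$ for a unitary $U$ acting on one record.*

For $\delta=0$ the inequality says that $\mathcal N(\rho)\le e^\epsilon\mathcal N(\rho')$. The upper bounds in Theorems 3 and 7 assume only the weak property, and the matching mechanisms have the full one. These theorems therefore also hold for every intermediate notion of neighbor, such as that of [1].

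### B. Leakage

Suppose that a secret $x$ has probability $p_x$ and that the adversary holds the state $\omega_x$. The best probability of guessing $x$ is

$$G(p,\omega_x)=\max_M\sum_xp_x\operatorname{Tr}(M_x\omega_x).$$

We let the secret be encoded in a state $\rho_x$ on $A\otimes R$, where the system $R$ belongs to the adversary. We write $\rho^R$ for the marginal of $\rho$ on $R$.

**Definition 2.** *The maximal leakage of $\mathcal N$ with side information of dimension $K$ is*

$$ML_K(\mathcal N)=\sup\ \log_2\frac{G\big(p,(\mathcal N\otimes\mathrm{id})(\rho_x)\big)}{G(p,\rho_x^R)},$$

*where the supremum is over all finite sets of secrets, all priors, and all encodings with $\dim R\le K$. We put $ML=ML_1$ and $ML_\infty=\sup_KML_K$.*

For $K=1$ the denominator is $\max_xp_x$, as in the classical definition. The next two lemmas are routine and are proved in the appendix.

**Lemma 1.**

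1) *If $(\mathcal N\otimes\mathrm{id})(\rho)\le\tau\otimes\rho^R$ for all states $\rho$ with $\dim R\le K$, then $ML_K(\mathcal N)\le\log_2\operatorname{Tr}\tau$.*
2) *$2^{ML(\mathcal N)}=\sup_M\sum_y\|\mathcal N^*(M_y)\|$, where $M$ ranges over all measurements. If $\mathcal N$ is itself a measurement $\{E_y\}$, this equals $\sum_y\|E_y\|$.*

Taking $\tau=\mathcal N(I)$ gives the trivial bound $ML(\mathcal N)\le n\log_2q$.

**Lemma 2.** *For a classical channel $P$, let $\mathcal N_P$ be the measurement $E_y=\sum_xP(y|x)|x\rangle\langle x|$. Then $ML(\mathcal N_P)=ML(P)$, and $\mathcal N_P$ is $(\epsilon,\delta)$-differentially private if and only if $P$ is.*

Two of our constructions have a common form. Let $\psi_1,\dots,\psi_m$ be unit vectors with $\frac1m\sum_s|\psi_s\rangle\langle\psi_s|=I/D$, and let $\gamma>0$. Then

$$E_s=\frac{I+\gamma D\,|\psi_s\rangle\langle\psi_s|}{m(1+\gamma)} \tag{2}$$

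is a measurement. By Lemma 1.2, its leakage is

$$\log_2\frac{1+\gamma D}{1+\gamma}\ \ge\ n\log_2q-\log_2(1+1/\gamma). \tag{3}$$

## IV. Characterizing the Leakage – The Case $\delta=0$

In this section, we prove the main theorem. We then extend it to arbitrary product reference states and show that privacy on entangled inputs is a necessary assumption.

### A. The Optimal Bound

The proof rests on an inequality between the trace and the largest eigenvalue of an operator. The use of a basis that is unbiased for the marginal of one record also appears in King's analysis of the depolarizing channel [13]. We apply it to operators that are constrained only by the privacy condition.

**Lemma 3.** *Let $E\ge0$ act on $(\mathbb C^q)^{\otimes n}$, and suppose that $E\le e^\epsilon U^\dagger EU$ for every unitary $U$ acting on one record. Then*

$$\operatorname{Tr}E\ge\kappa^n\|E\|.$$

*Proof:* We use induction on $n$. For $n=0$, the operator $E$ is a number and the claim is trivial.

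Let $n\ge1$, and let $\psi$ be a unit vector with $\langle\psi|E|\psi\rangle=\|E\|$. Let $\rho_1$ be the marginal of $\psi$ on the first record. Let $f_0,\dots,f_{q-1}$ be the Fourier transform of an eigenbasis of $\rho_1$. Then $\langle f_j|\rho_1|f_j\rangle=1/q$ for every $j$, so

$$\psi=q^{-1/2}\sum_jf_j\otimes\psi_j$$

with unit vectors $\psi_j$, which need not be orthogonal.

Let $Z$ be the unitary on the first record with $Zf_j=\zeta^jf_j$, where $\zeta$ is a primitive $q$-th root of unity. Summing over the powers of $Z$ cancels the off-diagonal terms:

$$\sum_{k=0}^{q-1}Z^k|\psi\rangle\langle\psi|Z^{-k}=\sum_j|f_j\rangle\langle f_j|\otimes|\psi_j\rangle\langle\psi_j|. \tag{4}$$

Put $E_j=(\langle f_j|\otimes I)E(|f_j\rangle\otimes I)$. This compression preserves operator inequalities and commutes with conjugation by unitaries on the other records. Hence $E_j$ satisfies the hypothesis for $n-1$ records. We obtain

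$$\begin{aligned}
\kappa\|E\|&\overset{(*)}{\le}\sum_{k=0}^{q-1}\langle Z^k\psi|E|Z^k\psi\rangle\\
&\overset{(4)}{=}\sum_j\langle\psi_j|E_j|\psi_j\rangle\\
&\overset{(**)}{\le}\kappa^{-(n-1)}\sum_j\operatorname{Tr}E_j=\kappa^{-(n-1)}\operatorname{Tr}E .
\end{aligned}$$

In $(*)$, the term $k=0$ equals $\|E\|$, and each of the other $q-1$ terms is at least $e^{-\epsilon}\|E\|$ by hypothesis. Step $(**)$ is the induction hypothesis. ■

**Theorem 3** (Main Theorem).

1) *If $\mathcal N$ is weakly $\epsilon$-differentially private, then every state $\rho$ on $A$ satisfies*

$$\mathcal N(\rho)\le\Big(\frac{qe^\epsilon}{e^\epsilon+q-1}\Big)^n\mathcal N(I/D).$$

*In particular,*

$$ML(\mathcal N)\le n\log_2\frac{qe^\epsilon}{e^\epsilon+q-1}.$$

2) *For all $n$, $q$ and $\epsilon$, some $\epsilon$-differentially private channel attains this leakage.*

*Proof:* For Assertion 1), fix a unit vector $v$ in the output space and put $E=\mathcal N^*(|v\rangle\langle v|)$. Weak privacy gives $\operatorname{Tr}(E\rho)\le e^\epsilon\operatorname{Tr}(U^\dagger EU\rho)$ for all states $\rho$ and all single-record unitaries $U$. Thus Lemma 3 applies, and

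$$\langle v|\mathcal N(\rho)|v\rangle\le\|E\|\le\kappa^{-n}\operatorname{Tr}E=(q/\kappa)^n\langle v|\mathcal N(I/D)|v\rangle .$$

This is the operator inequality. The bound on the leakage follows from Lemma 1.1.

For Assertion 2), apply Lemma 2 to randomized response. ■

The proof does not use the upper bound of Theorem 1. By Lemma 2, that bound is the case $\mathcal N=\mathcal N_P$.

### B. Product Reference States

Theorem 3 compares every output with the output on a uniformly random database. The same induction gives the optimal comparison with any database of independent records.

**Theorem 4.** *Let $\mathcal N$ be $\epsilon$-differentially private. Let $\sigma=\sigma_1\otimes\dots\otimes\sigma_n$ be a product state, and let $p_i$ be the least eigenvalue of $\sigma_i$. Then every state $\rho$ satisfies*

$$\mathcal N(\rho)\le\Big(\prod_{i=1}^n\frac{e^\epsilon}{1+p_i(e^\epsilon-1)}\Big)\mathcal N(\sigma).$$

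*For every such $\sigma$, the constant is optimal.*

*Proof:* Put $\kappa_i=p_i+(1-p_i)e^{-\epsilon}$. Call $E\ge0$ *admissible* if $\operatorname{Tr}(E\rho)\le e^\epsilon\operatorname{Tr}(E\rho')$ for all neighbors. As in Theorem 3, it suffices to show that every admissible $E$ satisfies $\operatorname{Tr}(E\sigma)\ge\|E\|\prod_i\kappa_i$. We use induction, with the notation of Lemma 3.

Write $\sigma_1=p_1I+\tau$, where $\tau\ge0$ and $\operatorname{Tr}\tau=1-qp_1$. Let $\omega=\operatorname{Tr}_1|\psi\rangle\langle\psi|$ and

$$\Omega=p_1\sum_{k=0}^{q-1}Z^k|\psi\rangle\langle\psi|Z^{-k}+\tau\otimes\omega .$$

The state $\Omega$ is a mixture of $|\psi\rangle\langle\psi|$, with weight $p_1$, and of neighbors of that state. Hence $\operatorname{Tr}(E\Omega)\ge\kappa_1\|E\|$.

The operators $E_j$ and $E_\tau=\operatorname{Tr}_1[(\tau\otimes I)E]$ are admissible on $n-1$ records, because tensoring with a fixed state preserves the neighbor relation. Let $\sigma'=\sigma_2\otimes\dots\otimes\sigma_n$. By (4) and the induction hypothesis,

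$$\begin{aligned}
\operatorname{Tr}(E\Omega)&=p_1\sum_j\langle\psi_j|E_j|\psi_j\rangle+\operatorname{Tr}(E_\tau\omega)\\
&\le\frac{p_1\sum_j\operatorname{Tr}(E_j\sigma')+\operatorname{Tr}(E_\tau\sigma')}{\kappa_2\cdots\kappa_n}=\frac{\operatorname{Tr}(E\sigma)}{\kappa_2\cdots\kappa_n}.
\end{aligned}$$

For optimality, measure each record in an eigenbasis of $\sigma_i$ and apply randomized response. Let $\rho$ be a product of basis vectors with eigenvalues $p_i$. The outcome that names these vectors has probability $\kappa^{-n}$ on $\rho$ and $\kappa^{-n}\prod_i\kappa_i$ on $\sigma$. ■

### C. Privacy on Unentangled Inputs Does Not Suffice

A state is *separable* if it is a mixture of product states. Aaronson and Rothblum [1] showed that privacy on separable states does not imply privacy on all states. The next result shows that it gives almost no control over leakage.

**Theorem 5.** *Let $q=2$ and $n\ge11$. There is a measurement $\mathcal N$ such that $\mathcal N(\rho)\le e^\epsilon\mathcal N(\rho')$ for all separable $\rho,\rho'$, and*

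$$ML(\mathcal N)\ge n-\log_2\Big(1+\frac{8n^2}{e^\epsilon-1}\Big).$$

*Proof:* By Gross, Flammia and Eisert [10, Theorem 2], for $n\ge11$ there is a unit vector $\psi$ with $|\langle\phi|\psi\rangle|^2\le8n^22^{-n}$ for all product unit vectors $\phi$. For each Weyl operator $W$, the vector $W\psi$ has the same property. By (1), the projectors onto these vectors average to $I/D$.

Use them in (2) with $\gamma=(e^\epsilon-1)/(8n^2)$. On a separable state, the expectation of the numerator of (2) lies in $[1,e^\epsilon]$, which gives the privacy claim. The bound on the leakage is (3). ■

## V. Bounds in the Presence of Entangled Side Information

We now let the adversary hold a system $R$ that is entangled with the database. Call $\mathcal N$ *completely $\epsilon$-differentially private* if

$$(\mathcal N\otimes\mathrm{id})(\rho)\le e^\epsilon(\mathcal N\otimes\mathrm{id})(\rho')$$

for every $R$ and all states on $A\otimes R$ with $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\rho'$ for some record $i$. For $n=1$ this is the entanglement-assisted privacy of Li, Guan and Ying [14].

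**Theorem 6.**

1) *If $\mathcal N$ is weakly $\epsilon$-differentially private, then $ML_K(\mathcal N)\le n\beta_q+\log_2K$.*
2) *Some $\epsilon$-differentially private channel has $ML_D(\mathcal N)\ge n\log_2q+\min\{0,\log_2(e^\epsilon-1)\}$.*
3) *If $\mathcal N$ is completely $\epsilon$-differentially private, then $ML_\infty(\mathcal N)\le n\beta_{q^2}$. Some such channel attains this bound.*

*Proof:* For Assertion 1), let $\rho$ be a pure state with Schmidt decomposition $\sum_{j\le K}\sqrt{\mu_j}\,a_j\otimes r_j$. By the Cauchy–Schwarz inequality,

$$\rho\le K\sum_j\mu_j|a_j\rangle\langle a_j|\otimes|r_j\rangle\langle r_j| .$$

Applying Theorem 3 to each $a_j$ gives $(\mathcal N\otimes\mathrm{id})(\rho)\le K2^{n\beta_q}\mathcal N(I/D)\otimes\rho^R$. This extends to mixed states by linearity, and Lemma 1.1 applies.

For Assertion 2), let $u=e^\epsilon-1$ and $\mathcal N(\rho)=(u\rho+\operatorname{Tr}(\rho)I)/(D+u)$. Every output lies between $I/(D+u)$ and $e^\epsilon I/(D+u)$, so $\mathcal N$ is $\epsilon$-differentially private. Encode a uniform secret by dense coding. From $R$ alone it is guessed with probability $D^{-2}$. Measuring the output and $R$ in the dense coding basis succeeds with probability $(u+1/D)/(D+u)$. The ratio is

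$$D\,\frac{uD+1}{D+u}\ge D\min\{1,u\}.$$

For Assertion 3), changing one record at a time gives

$$(\mathcal N\otimes\mathrm{id})(W\rho W^\dagger)\ge e^{-\epsilon|W|}(\mathcal N\otimes\mathrm{id})(\rho)$$

for every Weyl operator $W$. Summing over $W$ and using (1), we obtain

$$\big(1+(q^2-1)e^{-\epsilon}\big)^n(\mathcal N\otimes\mathrm{id})(\rho)\le D\,\mathcal N(I)\otimes\rho^R .$$

Since $D\operatorname{Tr}\mathcal N(I)=q^{2n}$, Lemma 1.1 gives the bound.

For tightness, let $c=1/(e^\epsilon+q^2-1)$. Let $\Lambda_i$ apply the identity to record $i$ with probability $e^\epsilon c$, and each other Weyl operator with probability $c$. By (1), every state on $A\otimes R$ satisfies

$$cq\,I_i\otimes\operatorname{Tr}_i\rho\ \le\ \Lambda_i(\rho)\ \le\ e^\epsilon cq\,I_i\otimes\operatorname{Tr}_i\rho .$$

Hence $\Lambda_i(\rho)\le e^\epsilon\Lambda_i(\rho')$ whenever $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\rho'$. The maps $\Lambda_j$ commute and preserve operator inequalities, so $\Lambda_1\cdots\Lambda_n$ is completely $\epsilon$-differentially private. With dense coding, this channel raises the guessing probability from $q^{-2n}$ to at least $(e^\epsilon c)^n$. The ratio is $2^{n\beta_{q^2}}$. ■

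## VI. Characterizing the Leakage – The Case $\delta>0$

In this section there is no side information. We measure $\delta>0$ by the parameter

$$\ell=\ln\frac{e^\epsilon-1}{\delta}.$$

With this notation, the privacy inequality $z\le e^\epsilon z'+\delta$ is equivalent to

$$z+e^{-\ell}\le e^\epsilon(z'+e^{-\ell}). \tag{5}$$

For comparison, we first record an elementary classical estimate, which is proved in the appendix.

**Lemma 4.** *Every $(\epsilon,\delta)$-differentially private classical channel satisfies $ML(P)\le n\beta_q+\log_2(1+De^{-\ell})$.*

Thus $\ell\ge n\ln q$ restores the pure bound to within one bit for classical channels. For quantum channels it does not.

**Theorem 7.** *Let $\ell\ge1$.*

1) *There is an $(\epsilon,\delta)$-differentially private measurement $\mathcal N$ with*

$$ML(\mathcal N)\ge n\log_2q-\log_2\Big(1+\frac{e\lceil\ell\rceil}{e^\epsilon-1}\Big).$$

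*This much is leaked about a uniform secret of $2\lceil\ell\rceil\lceil n\log_2q\rceil$ bits.*

2) *Let $k\ge1$ be an integer with $n\ge32k$ and $(n/(16k))^k\ge\ell$. Then every weakly $(\epsilon,\delta)$-differentially private channel satisfies*

$$ML(\mathcal N)\le n\log_2q-\log_2\ell+32k\epsilon\log_2e+\log_220 .$$

### A. A Mechanism with Almost Maximal Leakage

We choose the vectors in (2) so that no state has a large overlap with more than a tiny fraction of them.

*Proof of Theorem 7.1:* Let $t=\lceil\ell\rceil$. Identify the standard basis of $A$ with $D$ distinct elements of the field of order $2^{\lceil\log_2D\rceil}$. For a polynomial $s$ of degree less than $2t$ over this field, let $\xi_s(x)=\pm1$ according to the first bit of $s(x)$. For uniform $s$, the signs at up to $2t$ distinct points are independent and uniform. Put

$$\psi_s=D^{-1/2}\sum_x\xi_s(x)|x\rangle .$$

By pairwise independence, the projectors onto the $\psi_s$ average to $I/D$. Use them in (2) with $\gamma=(e^\epsilon-1)/(et)$. The claimed leakage follows from (3), and it is attained by encoding a uniform $s$ as $\psi_s$.

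It remains to prove privacy. Fix a state $\rho$ and let

$$g_s=D\langle\psi_s|\rho|\psi_s\rangle=\xi_s^{T}\operatorname{Re}(\rho)\,\xi_s .$$

The entrywise real part $\operatorname{Re}(\rho)$ is a real positive semidefinite matrix of trace one. Hence $g_s$ is a convex combination, with weights independent of $s$, of terms $(v\cdot\xi_s)^2$ with real unit vectors $v$.

The moment $\mathbb E_s(v\cdot\xi_s)^{2t}$ is the same as for fully independent signs. Comparing the expansion term by term, it is at most the Gaussian moment $1\cdot3\cdots(2t-1)\le t^t$. By convexity, $\mathbb E_s\,g_s^t\le t^t$.

For any other state $\rho'$ we have $\operatorname{Tr}(E_s\rho')\ge1/(m(1+\gamma))$. Therefore

$$\begin{aligned}
\sum_s\big(\operatorname{Tr}E_s\rho-e^\epsilon\operatorname{Tr}E_s\rho'\big)_+
&\le\mathbb E_s\big(\gamma g_s-(e^\epsilon-1)\big)_+\\
&=(e^\epsilon-1)\,\mathbb E_s\Big(\frac{g_s}{et}-1\Big)_+\\
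&\overset{(*)}{\le}(e^\epsilon-1)e^{-t}\le\delta,
\end{aligned}$$

where $(*)$ uses $(z-1)_+\le z^t$ for $z\ge0$. The outputs are diagonal, so this proves the inequality of Definition 1, in fact for all pairs of states. ■

### B. The Upper Bound

The upper bound uses two lemmas. The first tests the mechanism on a Gaussian vector and turns approximate privacy into an operator inequality with an error of order $1/\ell$.

**Lemma 5.** *Let $\ell\ge1$, let $\mathcal N$ be weakly $(\epsilon,\delta)$-differentially private, and let $E_y=\mathcal N^*(M_y)$ for a measurement $M$. Let $w\ge1$ and $b=e^{w\epsilon}$. For every Weyl operator $W$ with $|W|\le w$ there are numbers $\lambda_y\ge0$ such that*

$$E_y\le b\,W^\dagger E_yW+\lambda_yI\qquad\text{and}\qquad\sum_y\lambda_y\le\frac{4bD}{\ell}.$$

*Proof:* Let $T_y=\operatorname{Tr}E_y$, so that $\sum_yT_y=D$. Let $H_y=E_y-bW^\dagger E_yW$, and let $\lambda_y$ be the positive part of its largest eigenvalue. The operator inequality then holds by definition.

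Fix a vector $\phi$. Apply (5) once for each record on which $W$ acts, to the set of outcomes $y$ with $\langle\phi|H_y|\phi\rangle>0$. This gives

$$\sum_y\langle\phi|H_y|\phi\rangle_+\le(b-1)e^{-\ell}\|\phi\|^2 .$$

Now let $\phi$ be a standard complex Gaussian vector, so that $\mathbb E\|\phi\|^2=D$, and put $h_y=\mathbb E\big[\langle\phi|H_y|\phi\rangle_+\big]$. Then

$$\sum_yh_y\le(b-1)e^{-\ell}D. \tag{6}$$

Suppose that $\lambda_y>0$. In an eigenbasis of $H_y$, the squared moduli of the coordinates of $\phi$ are independent exponential variables of mean one. Hence $\langle\phi|H_y|\phi\rangle=\lambda_yX+V$, where $X$ is such a variable and $V$ is independent of $X$. Moreover,

$$\mathbb EV=\operatorname{Tr}H_y-\lambda_y=-(b-1)T_y-\lambda_y .$$

Jensen's inequality in $V$ yields

$$h_y\ge\mathbb E(\lambda_yX+\mathbb EV)_+=\lambda_y\exp\Big(-1-\frac{(b-1)T_y}{\lambda_y}\Big).$$

Put $L=\ell/2$. For every $y$, either $\lambda_y\le(b-1)T_y/L$, or the last inequality gives $\lambda_y\le e^{1+L}h_y$. Summing over $y$ and using (6) and $e^{1-L}\le1/L$, we obtain

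$$\sum_y\lambda_y\le(b-1)D\Big(\frac1L+e^{1-L}\Big)\le\frac{2(b-1)D}{L}\le\frac{4bD}{\ell}.\qquad■$$

The second lemma says that a few random errors move every state substantially out of every subspace of low dimension. It replaces the count of points in a Hamming sphere.

**Lemma 6.** *Let $k\ge1$, $n\ge32k$ and $p=16k/n$. Choose the factors of $W$ independently. Each is a uniformly random Weyl operator with probability $p$, and the identity otherwise. Then every unit vector $\psi$ and every projector $\Pi$ of rank at most $p^{-k}$ satisfy*

$$\mathbb E\big[\mathbf 1_{|W|\le32k}\,\|(I-\Pi)W\psi\|^2\big]\ge\tfrac14 .$$

*Proof:* By (1), the average $\sigma=\mathbb E\,W|\psi\rangle\langle\psi|W^\dagger$ equals $\mathcal D_p^{\otimes n}(|\psi\rangle\langle\psi|)$. Let $s=1/\log_2(1/p)$. Since $p\le1/2$, we have $0<s\le1$ and $p^s=1/2$. With $p'=p(q-1)/q\ge p/2$,

$$(1-p')^{1+s}+(q-1)(p/q)^{1+s}\le1-p'+p'p^s\le1-p/4 .$$

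Theorem 2 therefore gives $\operatorname{Tr}\sigma^{1+s}\le e^{-np/4}=e^{-4k}$. By Hölder's inequality,

$$(\operatorname{Tr}\Pi\sigma)^2\le(\operatorname{Tr}\Pi\sigma)^{1+s}\le(\operatorname{rank}\Pi)^s\operatorname{Tr}\sigma^{1+s}\le2^ke^{-4k}<\tfrac1{16}.$$

Thus $\mathbb E\|(I-\Pi)W\psi\|^2\ge3/4$. Since $\mathbb E|W|\le16k$, Markov's inequality shows that $|W|>32k$ has probability at most $1/2$. Removing this event lowers the expectation by at most $1/2$. ■

*Proof of Theorem 7.2:* Fix a measurement $M$. Let $E_y=\mathcal N^*(M_y)$, $T_y=\operatorname{Tr}E_y$ and $b=e^{32k\epsilon}$. Let $\psi_y$ be a unit eigenvector of $E_y$ for its largest eigenvalue, so that $E_y\ge\|E_y\|\,|\psi_y\rangle\langle\psi_y|$. Let $\Pi_y$ project onto the eigenvectors of $E_y$ with eigenvalue greater than $T_y/\ell$. Its rank is at most $\ell\le(n/(16k))^k$.

For $|W|\le32k$, let $\lambda_{y,W}$ be the numbers from Lemma 5 with $w=32k$. We claim that

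$$\|E_y\|\cdot\|(I-\Pi_y)W\psi_y\|^2\le\frac{bT_y}{\ell}+\lambda_{y,W}. \tag{7}$$

This is trivial if $(I-\Pi_y)W\psi_y=0$. Otherwise, let $v$ be that vector divided by its norm. The left side of (7) is then

$$\|E_y\|\,|\langle\psi_y|W^\dagger v\rangle|^2\le\langle W^\dagger v|E_y|W^\dagger v\rangle\le b\langle v|E_y|v\rangle+\lambda_{y,W}.$$

Since $\Pi_yv=0$, we have $\langle v|E_y|v\rangle\le T_y/\ell$, which proves (7).

Now average (7) over the random $W$ of Lemma 6, restricted to the event $|W|\le32k$, and sum over $y$. The distribution of $W$ does not depend on $y$, so

$$\frac14\sum_y\|E_y\|\le\frac{bD}{\ell}+\frac{4bD}{\ell}.$$

Lemma 1.2 gives $2^{ML(\mathcal N)}\le20bD/\ell$, as claimed. ■

### C. Matching the Bounds

**Corollary 1.** *Fix $\epsilon>0$, and let $B$ be the supremum of $ML(\mathcal N)$ over all $(\epsilon,\delta)$-differentially private channels on $A$.*

1) *If $1\le\ell\le n^C$ for a constant $C>0$, then $B=n\log_2q-\log_2\ell+O(1)$. The implied constant depends only on $\epsilon$ and $C$.*
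2) *If $\ell\to\infty$ and $\log\ell=o(n)$, then $B=n\log_2q-(1+o(1))\log_2\ell$.*

*Proof:* In both cases, Theorem 7.1 gives $B\ge n\log_2q-\log_2\ell-\log_2(1+2e/(e^\epsilon-1))$.

For the upper bound in Assertion 1), take $k=\lceil C\rceil+1$. Theorem 7.2 applies when $n\ge(16k)^k$. For smaller $n$, the quantity $\log_2\ell$ is bounded in terms of $C$, and the trivial bound $B\le n\log_2q$ suffices.

For Assertion 2), fix $\eta>0$ and take $k=\lceil\eta\log_2\ell\rceil$. Then $k=o(n)$, so eventually $n/(16k)\ge\max\{2,2^{1/\eta}\}$ and Theorem 7.2 applies. It gives

$$B\le n\log_2q-(1-32\eta\epsilon\log_2e)\log_2\ell+O(1),$$

and $\eta$ is arbitrary. ■

Theorem 7.1 also shows how small $\delta$ must be to restore the pure bound. Fix $q$ and $\epsilon$. The inequality $B\le n\beta_q+O(1)$ forces $\ell=\Omega(\kappa^n)$, so $\delta$ must be doubly exponentially small in $n$. By Lemma 4, a single exponential suffices for classical channels.

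## VII. Related work

The problem of bounding the end-to-end min-entropy leakage of private mechanisms is due to Barthe and Köpf [4]. They gave the covering-code bound, solved the case of one bit, and computed the leakage of randomized response on $n$ bits. The closest result to ours is the optimal classical bound of Alvim et al. [2]; see [3] for other symmetric adjacency graphs. Theorem 3 keeps its conclusion and removes the assumption that records and outputs are classical. The single-record factor in Theorem 4 is known from the classical theory of pointwise maximal leakage [16].

Quantum differential privacy was introduced by Zhou and Ying [18]. Aaronson and Rothblum [1] studied neighbors that differ in one register, and Hirche, Rouzé and Stilck França [12] developed an information-theoretic treatment. The quantity $2^{ML}$ is the communication value of Chitambar et al. [6], and Lemma 1 is standard in that setting. Farokhi [9] relates quantum leakage measures to privacy and to depolarizing noise. Nuradha, Goldfeld and Wilde [15] bound Holevo and mutual information under quantum privacy constraints. To our knowledge, the optimal min-entropy leakage for $n$ entangled records had not been determined.

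Li, Guan and Ying [14] showed that a hidden reference system can break quantum differential privacy. They introduced the entanglement-assisted definition and identified depolarizing noise as an optimal mechanism for it. Theorem 6 quantifies the consequences for the leakage of $n$ records. Its third assertion combines the counting argument of [2] with dense coding [5].

We use King's work [13] in two ways. His proof contains the choice of an unbiased basis that appears in Lemma 3, and his multiplicativity theorem is an ingredient of Lemma 6. That theorem concerns products with a depolarizing factor, whereas Theorem 3 covers every private channel, whether or not it factors over the records.

De [7] showed that approximate privacy permits linear mutual information for classical databases, even when $\delta$ is exponentially small. Lemma 4 shows that the classical excess over the pure bound is at most one bit once $\delta\le(e^\epsilon-1)q^{-n}$. Theorem 7 shows that the quantum excess persists far below that value. Our construction relies on the light tails of overlaps with random states, a phenomenon familiar from state randomization and locking [11].

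## VIII. Conclusion

We proved that entanglement between records does not increase the worst-case leakage of $\epsilon$-differentially private mechanisms. We also found the optimal bound for completely private mechanisms with arbitrary side information. For approximate privacy with fixed $\epsilon$ and $1\le\ell\le n^{O(1)}$, we determined the largest leakage to within an additive constant and showed that it is nearly the trivial maximum.

Two questions remain open. One is the exact value of the largest $ML_K$ for intermediate dimensions $K$. The other is the exact leakage rate under approximate privacy when $\log\ell$ is proportional to $n$.

## Appendix

*Proof of Lemma 1:* For Assertion 1), every measurement $M$ satisfies

$$\sum_xp_x\operatorname{Tr}\big[M_x(\mathcal N\otimes\mathrm{id})(\rho_x)\big]\le\sum_xp_x\operatorname{Tr}\big[M_x(\tau\otimes\rho_x^R)\big]\le\operatorname{Tr}\tau\cdot G(p,\rho_x^R).$$

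The last step holds because appending the fixed state $\tau/\operatorname{Tr}\tau$ and then applying $M$ is a measurement on $R$.

For Assertion 2), we have

$$\sum_xp_x\operatorname{Tr}[\mathcal N^*(M_x)\rho_x]\le\max_xp_x\cdot\sum_x\|\mathcal N^*(M_x)\| .$$

Equality holds if $p$ is uniform and $\rho_x$ projects onto a top eigenvector of $\mathcal N^*(M_x)$. This proves the formula. If $\mathcal N$ is a measurement $\{E_y\}$, reading its output gives $2^{ML}\ge\sum_y\|E_y\|$. Assertion 1) with $\tau=\sum_y\|E_y\|\,|y\rangle\langle y|$ gives the reverse inequality. ■

*Proof of Lemma 2:* We have $\|E_y\|=\max_xP(y|x)$, so the leakages agree by Lemma 1.2. Privacy of $\mathcal N_P$ implies privacy of $P$ by restriction to basis states.

Conversely, suppose that $\operatorname{Tr}_i\rho=\operatorname{Tr}_i\rho'$. The diagonals of $\rho$ and $\rho'$ are distributions on strings with the same marginal outside position $i$. They can therefore be coupled so that the two strings agree outside position $i$. Averaging the privacy inequality for $P$ over this coupling gives the inequality for $\mathcal N_P$. ■

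*Proof of Lemma 4:* Assign to each output $y$ an input that maximizes $P(y|x)$, and merge outputs that are assigned the same input. This preserves privacy and leakage, and it leaves at most $D$ outputs.

By (5), each function $x\mapsto P(y|x)+e^{-\ell}$ changes by a factor of at most $e^\epsilon$ between adjacent strings. Summing over all strings according to their distance from a maximizer gives

$$\kappa^n\max_xP(y|x)\le\sum_x\big(P(y|x)+e^{-\ell}\big).$$

Summing over $y$ yields $2^{ML(P)}\le\kappa^{-n}(D+D^2e^{-\ell})=2^{n\beta_q}(1+De^{-\ell})$. ■
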